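# Differential privacy from random features alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private kernel algorithms based on random features treat the features as public and obtain privacy by adding noise. We ask whether the randomness of the features can replace the noise. For secret Gaussian features it can, except for a single number. The ridge estimator satisfies one scalar identity, from which a training label can be recovered exactly. We multiply the ridge parameter $\lambda$ by one secret random factor close to one, and replace very small solutions by zero. The trained function is then $(\epsilon,\delta_p)$-differentially private with nothing added to it. This holds for every bounded kernel and for smooth convex losses, provided that the number of features is between orders $\log(1/\delta_p)$ and $(n\lambda\epsilon)^2/\log(1/\delta_p)$. The upper limit is sharp up to a constant. For least squares with a signal bounded away from zero, the same estimator attains the minimax rate under source and capacity conditions, up to a power of $\log(1/\delta_p)$. The proof rests on an exact formula for the law of the trained function.

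**Keywords:** learning theory, differential privacy, random features, Kac–Rice formula, reproducing kernel Hilbert spaces.

## §1 Introduction

Random features [16] replace a kernel machine by a linear model in $M$ randomly drawn functions. They have been used in private learning since [7], because the predictor is no longer expanded in the training inputs. Wang and Guo [20] train such a model by stochastic gradient descent (SGD), add Gaussian noise to the last iterate, and derive rates under source and capacity conditions. Their predictor carries one random error that saves memory and another that protects the data. We ask whether the first is enough: *if the features are kept secret and only the trained function is published, is that function already private?*

Let $\mathcal X$ be a compact metric space and $\mathcal S=\{(x_i,y_i)\}_{i=1}^n\subset\mathcal X\times[-1,1]$. In regression, $\mathcal S$ is drawn independently from a distribution $\rho$ with marginal $\rho_{\mathcal X}$ and regression function $f_\rho$. The quality of a predictor $f$ is its excess least squares risk
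$$\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2,$$
where $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_{\mathcal X}}$.

Let $K$ be a continuous positive semi-definite kernel with $K(x,x)\le1$. Write $K(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ takes values in $\mathcal F=\mathbb R^D$. If $D=\infty$, then $\mathcal F$ is the space of square summable sequences. We use the *Gaussian random features*
$$\phi_M(x)=\frac1{\sqrt M}\,G\phi(x),\tag{1}$$
where $G$ is an $M\times D$ array of independent standard normal variables. The coordinates of $G\phi(\cdot)$ are independent Gaussian processes with covariance $K$. For a loss $V$ and $\tilde\lambda>0$, put
$$\hat w=\arg\min_{w\in\mathbb R^M}\ \frac1n\sum_{i=1}^nV(\langle w,\phi_M(x_i)\rangle,y_i)+\frac{\tilde\lambda}2\|w\|^2,\qquad \hat f=\langle\hat w,\phi_M(\cdot)\rangle.\tag{2}$$
Then $\hat f=\sum_k\hat u_k\phi_k$ with $\hat u=G^\top\hat w/\sqrt M$, and releasing $\hat f$ means releasing $\hat u$. For finite $D$ this is an ordinary weight vector. For $D=\infty$ the series converges almost surely at each $x$, so the release covers any number of predictions.

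> **Algorithm 1** Learning with secret random features
>
> **Input:** data $\mathcal S$, parameters $M,\lambda,\tau$
>
> 1. Draw $G$ and, independently, $Z\sim\chi^2(M)$. Set $\tilde\lambda=\lambda Z/M$.
> 2. Compute $\hat w$ and $\hat f$ by (2).
> 3. Set $\hat f_{priv}=\hat f$ if $\|\hat w\|\ge\tau$, and $\hat f_{priv}=0$ otherwise.
>
> **Output:** $\hat f_{priv}$. The variables $G,Z,\hat w$ are neither published nor reused.

We write $\mathcal S\simeq\mathcal S'$ if the two datasets differ in one example.

**Definition 1** ([9]). *An algorithm $\mathcal A$ is $(\epsilon,\delta_p)$-differentially private (DP) if $\mathbb P(\mathcal A(\mathcal S)\in O)\le e^\epsilon\,\mathbb P(\mathcal A(\mathcal S')\in O)+\delta_p$ for all $\mathcal S\simeq\mathcal S'$ and all measurable $O$.*

A heuristic suggests what to expect. Let $g\in\mathcal F$ be the negative gradient of the empirical risk at $\hat u$. The optimality condition for (2) gives $\tilde\lambda\hat u=G^\top Gg/M$. If $g$ were independent of $G$, the right side would be close to $g$ plus white noise of level $\|g\|/\sqrt M\approx\lambda\|\hat w\|/\sqrt M$. This is the optimality condition of objective perturbation [7, 12]. Since one example moves $g$ by about $1/n$, one expects privacy when $\sqrt M$ is small compared with $n\lambda\epsilon$.

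But $g$ does depend on $G$, and for deterministic $\tilde\lambda$ the conclusion is false. We show that the single variable $Z$ repairs it. Section 2 states the results and compares them with earlier work. Section 3 contains the error decomposition, the law of $\hat f$ and some technical estimates. The theorems are proved in Section 4.

## §2 Main results

Throughout, $n,M\ge3$, $\ \epsilon,\lambda,\tau\in(0,1]$, $\ 0<\delta_p\le1/n$, and $\ell=\log(1/\delta_p)$. The loss is twice continuously differentiable in its first argument, and
$$V\ge0,\qquad V(0,y)\le1,\qquad|V'(0,y)|\le1,\qquad0\le V''\le1.\tag{3}$$
This includes the square loss $\frac12(s-y)^2$ and the logistic loss. Privacy is governed by the condition
$$C_*\ell\ \le\ M\ \le\ \frac{(n\lambda\tau\epsilon)^2}{C_*\ell},\tag{4}$$
where $C_*$ is a sufficiently large absolute constant.

The following two assumptions are used only for convergence rates. Let $L$ be the integral operator of $K$ on $L^2_{\rho_{\mathcal X}}$.

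**Assumption 2.1.** *$f_\rho=L^rg_\rho$ with $\frac12\le r\le1$ and $\|g_\rho\|_\rho\le R$.*

**Assumption 2.2.** *$\operatorname{Tr}\big(L(L+sI)^{-1}\big)\le C_0s^{-\alpha}$ for all $s>0$, where $C_0\ge1$ and $0<\alpha\le1$.*

**Theorem 1** (Convergence). *Let $V$ be the square loss, let Assumptions 2.1 and 2.2 hold, and let $f_\rho=0$ or $\|f_\rho\|_\rho\ge4\tau$. Take*
$$\lambda=\max\Big\{n^{-\frac1{2r+\alpha}},\Big(\frac{9C_0C_*\ell}{(n\epsilon\tau)^2}\Big)^{\frac1{2r+1+\alpha}}\Big\},\qquad M=\big\lceil8C_0\lambda^{-(2r-1+\alpha)}\big\rceil .$$
*Suppose that $\lambda\le1$ and $M\ge C_*\ell$, as is the case once $n\epsilon\tau$ exceeds a constant times a fixed power of $\ell$. Then (4) holds, and for $0<\delta<1$, with probability at least $1-\delta-\delta_p$,*
$$\mathcal E(\hat f_{priv})-\mathcal E(f_\rho)\lesssim n^{-\frac{2r}{2r+\alpha}}+\Big(\frac{\log(1/\delta_p)}{(n\epsilon\tau)^2}\Big)^{\frac{2r}{2r+1+\alpha}}.\tag{5}$$
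*The implied constant depends only on $\delta,R,C_0$.*

Our main result makes no assumption on the data and does not involve $D$.

**Theorem 2** (Privacy guarantee). *Under (3) and (4), Algorithm 1 is $(\epsilon,\delta_p)$-DP.*

Exact minimization is not needed.

**Theorem 3** (Noiseless gradient descent). *Let $V$ be the square loss and let (4) hold. Replace $\hat w$ in Algorithm 1 by the $T$-th iterate of gradient descent on (2), started at $0$ with step size $1/4$. There is an absolute constant $C$ such that, for $T\ge C\ell/\lambda$ and every dataset, the law of the output changes by at most $\delta_p$ in total variation. In particular, the modified algorithm is $(\epsilon,5\delta_p)$-DP.*

**Theorem 4** (Sharpness). *Let $V$ be the square loss.*

*(i) Suppose that $\{\phi(x):x\in\mathcal X\}$ spans an infinite-dimensional space, that $K(x_n,x_n)>0$, and that Algorithm 1 is run with $\tilde\lambda=\lambda$. Almost surely on the event $\|\hat w\|\ge\tau$, the label $y_n$ can be computed exactly from $\hat f_{priv}$, $\lambda$, $M$, the inputs and the other labels.*

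*(ii) Suppose that $\phi(x),\phi(x')$ are orthonormal for some $x,x'$. There is an absolute constant $C$ with the following property. Let $\epsilon,\lambda,\tau\le1/C$, $\ n\ge C$, $\ \delta_p\le\epsilon^2$ and $M\ge C\ell$. If Algorithm 1 is $(\epsilon,\delta_p)$-DP, then $M\le C(n\lambda\epsilon)^2/\ell$.*

*(iii) Let $n\epsilon$ be large enough in terms of $r,\alpha$. There is a kernel such that every $(\epsilon,\delta_p)$-DP algorithm has, for some $\rho$ and with probability at least $1/7$, excess risk at least a constant times*
$$n^{-\frac{2r}{2r+\alpha}}+(n\epsilon)^{-\frac{4r}{2r+1+\alpha}}.$$
*Here $\rho$ satisfies both assumptions with $R=1$ and $C_0=2$, and $\|f_\rho\|_\rho\ge1/3$.*

Theorem 1 is proved in Subsection 4.1, Theorems 2 and 3 in Subsection 4.2, and Theorem 4 in Subsection 4.3.

Thus the number of features acts as a privacy parameter. For fixed $\tau$ and $\epsilon^2\gtrsim\ell\,n^{-(2r-1+\alpha)/(2r+\alpha)}$, the choices of $\lambda$ and $M$ in Theorem 1 do not depend on $\epsilon$. In that range, a random feature estimator tuned only for accuracy is private.

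Neither safeguard in Algorithm 1 can be dropped. The factor $Z/M$ is needed by Theorem 4(i). The threshold is needed because, for the square loss, zero labels give $\hat f=0$ while a single nonzero label does not.

The distribution of the features also matters. With random Fourier features on a domain with interior points, $\hat f$ determines its $M$ trigonometric summands $f_j$, and hence each $\hat w_j^2$. The normal equations $n\tilde\lambda\hat w_j^2=\sum_if_j(x_i)(y_i-\hat f(x_i))$ then determine $(\tilde\lambda,y_n)$ whenever $(\hat w_j^2)_j$ and $(f_j(x_n))_j$ are linearly independent. A normalized Fourier map can, however, serve as the public map $\phi$ in Theorem 2. We have not optimized $C_*$, and we leave open whether early stopped SGD admits a similar guarantee.

The private random feature methods that we know of all inject noise. It is added to the weights [7, 20], to the objective [7, 13], to the gradients [5], or to the sufficient statistics [13]. The features (1) are those of Lee, Park and Ahn [13]. They also prove minimax lower bounds under source conditions and match them when $\rho_{\mathcal X}$ is known. Theorem 4(iii) is a routine private Assouad argument [1], included to make the optimality of (5) self-contained. What is new in Theorem 1 is that the rate is attained without added noise.

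For comparison, the privacy term in [20, Theorem 1], proved for bounded features, is never smaller than $n^{-\alpha/(2r+\alpha)}\epsilon^{-2}$. It therefore dominates the statistical term for every $\epsilon\le1$. That analysis also pays for the largest possible norm of the weights. Here the feature noise grows with $\|\hat w\|$ just as the sensitivity does, so no clipping is required.

Privacy from a secret Gaussian matrix goes back to Blocki, Blum, Datta and Sheffet [4]; see [18] for regression. There the matrix mixes the examples. The closest result to ours is due to Hu, Düngler, Schölkopf and Sanyal [11]. They prove that $G^\top Gv(\mathcal S)/M$ is private for a stable unit vector $v(\mathcal S)$, with a bound that involves $D$, and that this fails for matrix-valued queries. Their vector is computed without reference to $G$, which in (2) corresponds to a linear loss. Theorem 2 treats the model that is trained on $G$, and Theorem 4(i) shows that training creates a leak. Maciazek [14] obtains privacy from a different intrinsic source, sampling from a Gaussian process posterior.

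The density formula below is of Kac–Rice type [2]. Such formulas were applied to minimum contrast estimators in [19] and to empirical risks in [15]. The rank-one comparison of Jacobians follows [7], and reconstruction from optimality conditions appears in [3]. The approximation term in Proposition 4.1 has the order found in [8] and, for adapted sampling, in [17].

## §3 Preliminaries

Write $\Gamma=G/\sqrt M$, $f_w=\langle w,\phi_M(\cdot)\rangle$, $\varphi_i=\phi(x_i)$ and $\|f\|_n^2=\frac1n\sum_if(x_i)^2$. Let
$$\Sigma=\int\phi\otimes\phi\,d\rho_{\mathcal X},\qquad\hat\Sigma=\frac1n\sum_i\varphi_i\otimes\varphi_i,\qquad b=\frac1n\sum_iy_i\varphi_i,\qquad N_\lambda=C_0\lambda^{-\alpha},$$
and $\Sigma_\lambda=\Sigma+\lambda I$, $\hat\Sigma_\lambda=\hat\Sigma+\lambda I$. For an orthogonal projection $P$ we write $P^\perp=I-P$.

For $Y\sim\chi^2(m)$ we have $\mathbb Ee^{Y/4}=2^{m/2}$. The Chernoff method gives
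$$\mathbb P(Y<m/2)\le e^{-m/11},\qquad \mathbb P(Y>2m)\le e^{-m/11},\qquad\mathbb P\Big(\int\|\phi_M\|^2d\varrho>2\Big)\le e^{-M/11}.\tag{6}$$
The last bound holds for every fixed probability measure $\varrho$ on $\mathcal X$, by Jensen's inequality.

### 3.1 Error decomposition

Let $u_*=\hat\Sigma_\lambda^{-1}b$, so that $f_*=\langle u_*,\phi(\cdot)\rangle$ is the kernel ridge estimator. Let $P$ project onto the span of $u_*$ and the eigenvectors of $\Sigma$ with eigenvalue at least $\lambda$. By Assumption 2.2, its rank $k$ satisfies $k+1\le2N_\lambda+2\le4N_\lambda$.

Let $\Gamma_1$ be the restriction of $\Gamma$ to the range of $P$. Then
$$f_w=\langle\Gamma_1^\top w,\phi(\cdot)\rangle+e_w,\qquad e_w=\langle w,\Gamma P^\perp\phi(\cdot)\rangle.\tag{7}$$
For $M\ge k$ put $w_*=\Gamma_1(\Gamma_1^\top\Gamma_1)^{-1}u_*$. Since $\Gamma_1^\top w_*=u_*$,
$$\hat f-f_\rho=f_{\hat w-w_*}+e_{w_*}+(f_*-f_\rho).\tag{8}$$

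### 3.2 The law of the trained function

Let $\mathcal F_0\subset\mathcal F$ be a finite-dimensional subspace containing the feature vectors of the datasets to be compared. The restrictions of $G$ to $\mathcal F_0$ and to its orthogonal complement are independent, and $\hat w$ depends only on the first restriction and on $Z$. Given these, the part of $\hat u$ on the complement is white noise of level $\|\hat w\|/\sqrt M$.

Hence the output is obtained from $\|\hat w\|$ and the $\mathcal F_0$-component of $\hat u$ by a Markov kernel common to all these datasets. In questions of privacy we may therefore assume that $\mathcal F=\mathbb R^d$ with $d<\infty$.

Put $a=w/\sqrt M$, $\Lambda=\lambda Z$ and $\mathcal R_{\mathcal S}(u)=\frac1n\sum_iV(\langle u,\varphi_i\rangle,y_i)$. The objective in (2) becomes $\mathcal R_{\mathcal S}(G^\top a)+\frac\Lambda2\|a\|^2$. The density $q$ of $\Lambda$ is continuous, and
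$$sq(s)\propto s^{M/2}e^{-s/(2\lambda)},\qquad sq(s)\le\sqrt M,\tag{9}$$
where the bound follows from Stirling's formula.

Fix $t>0$ and $\xi\in\mathbb R^d$. For $g\in\mathbb R^d$ with $\langle\xi,g\rangle>0$, a matrix $H\succeq0$ and an integer $m\ge3$, define
$$\Lambda_g=\frac{\langle\xi,g\rangle}t,\qquad\kappa_g=\frac{\langle\xi,g\rangle}{\|g\|},\qquad J_m(g,H)=\mathbb E\det\big(I_m+\Lambda_g^{-1}\tilde GH\tilde G^\top\big).$$
Here the first row of $\tilde G$ is $\xi$, and the other $m-1$ rows are independent standard Gaussian vectors in $g^\perp$. Set
$$F_m(g,H)=c_m\,\Lambda_gq(\Lambda_g)\,\kappa_g^{m-1}J_m(g,H),\qquad c_m=\frac{|\mathbb S^{m-1}|}{(2\pi)^{(m-1)/2}},\tag{10}$$
and $F_m=0$ if $\langle\xi,g\rangle\le0$. Note that $c_{m+2}=c_m/m$ and $c_m\le3$. We write $F=F_M$, and $\gamma$ for the standard Gaussian measure on $\mathbb R^d$.

**Proposition 3.1.** *Let $\mathcal R$ be a convex $C^2$ function on $\mathbb R^d$. Let $G$ be an $m\times d$ standard Gaussian matrix, and let $\Lambda$ have density $q$ and be independent of $G$. Let $\hat a$ minimize $\mathcal R(G^\top a)+\frac\Lambda2\|a\|^2$. On $\{\hat a\ne0\}$, the pair $(t,\xi)=(\|\hat a\|,G^\top\hat a/\|\hat a\|)$ has density*
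$$F_m(g,H),\qquad g=-\nabla\mathcal R(t\xi),\quad H=\nabla^2\mathcal R(t\xi),$$
*with respect to $t^{-1}dt\,\gamma(d\xi)$. On this event $\Lambda_g=\Lambda$.*

*Proof.* The gradient $\Psi(a)=\Lambda a+G\nabla\mathcal R(G^\top a)$ is a $C^1$ diffeomorphism of $\mathbb R^m$. The equation $\langle\hat a,\Psi(\hat a)\rangle=0$ gives $\Lambda_g=\Lambda$. So the law is carried by the open set $\mathcal U=\{(t,\xi):t>0,\ \langle\xi,g\rangle>0\}$.

Let $h\ge0$ be continuous with compact support in $\mathcal U$, and let $k_\eta$ be the density of $N(0,\eta I_m)$. Consider
$$\int h\big(\|a\|,G^\top a/\|a\|\big)\,k_\eta(\Psi(a))\det D\Psi(a)\,da .$$
By the substitution $z=\Psi(a)$, this integral is at most $\sup h$. As $\eta\to0$ it converges to the value of $h$ at $\hat a$, taken as zero if $\hat a=0$. By rotational invariance of $G$, its expectation is
$$|\mathbb S^{m-1}|\int_0^\infty t^{m-1}\,\mathbb E\big[h(t,\xi)\,k_\eta(\Psi(te_1))\det(\Lambda I+GHG^\top)\big]dt,$$
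where $\xi$ is now the first row of $G$. If $G_2,\dots,G_m$ are the other rows, then
$$\Psi(te_1)=\big(\Lambda t-\langle\xi,g\rangle,\ -\langle G_2,g\rangle,\ \dots,\ -\langle G_m,g\rangle\big).$$

Given $\xi$, this vector has a continuous density, whose value at $0$ is $t^{-1}q(\Lambda_g)(2\pi\|g\|^2)^{-(m-1)/2}$. The conditional mean of the determinant given $\xi$ and $\Psi(te_1)=z$ is a polynomial in $z$, equal to $\Lambda_g^mJ_m(g,H)$ at $z=0$. The product of the density and the polynomial is bounded uniformly over the support of $h$, on which $t$ and $\|g\|$ are bounded below. We may thus let $\eta\to0$ by dominated convergence. The identity $t^{m-2}\Lambda_g^m\|g\|^{1-m}=t^{-1}\Lambda_g\kappa_g^{m-1}$ gives (10). □

### 3.3 Technical estimates

The first lemma bounds $\|g\|$ from below. It is proved by comparing the model with wider ones.

**Lemma 3.1.** *In Proposition 3.1 with $m=M$, we have $\mathbb P(\hat a\ne0,\ \kappa_g^2>2M)\le e^{-M/11}$.*

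*Proof.* Since $J_m=\mathbb E\det(I_d+\Lambda_g^{-1}H^{1/2}\tilde G^\top\tilde GH^{1/2})$, it is nondecreasing in $m$. Hence for integers $j\ge0$,
$$\kappa_g^{2j}F_M\le\frac{c_M}{c_{M+2j}}F_{M+2j}=M(M+2)\cdots(M+2j-2)\,F_{M+2j}=\mathbb E[Z^j]\,F_{M+2j}.$$
By Proposition 3.1, $F_{M+2j}$ integrates to at most one. Summing the exponential series gives $\mathbb E[e^{\kappa_g^2/4};\hat a\ne0]\le2^{M/2}$. Markov's inequality finishes the proof. □

**Lemma 3.2.** *If $H_0\succeq0$, $\|\varphi\|\le1$ and $\langle\xi,g\rangle>0$, then*
$$F(g,H_0)\le F\big(g,H_0+\tfrac1n\varphi\varphi^\top\big)\le\Big(1+\frac{\langle\xi,\varphi\rangle^2+3M}{n\Lambda_g}\Big)F(g,H_0).$$

*Proof.* Let $Y=\det(I+\Lambda_g^{-1}\tilde GH_0\tilde G^\top)$. The rank-one term multiplies $Y$ by a factor between $1$ and $1+\|\tilde G\varphi\|^2/(n\Lambda_g)$.

As a function of one Gaussian row $z$, the variable $Y$ is a nonnegative constant plus a sum of squares of linear forms. For every $v$ we have $\mathbb E[\langle z,\varphi\rangle^2\langle z,v\rangle^2]\le3\,\mathbb E\langle z,v\rangle^2$. Hence $\mathbb E[\langle z,\varphi\rangle^2Y]\le3\,\mathbb EY$, and it remains to sum over the rows. □

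**Lemma 3.3.** *Let $H_0=\frac1n\sum_{i<n}h_i\varphi_i\varphi_i^\top$ with $0\le h_i\le1$. Then*
$$J_M(g,H_0)=\sum_I\omega_I\Lambda_g^{-|I|}\frac{Q_I(g)}{\|g\|^2},\qquad Q_I(g)=A_I\|P_I^\perp g\|^2+\langle P_I\xi,g\rangle^2 .$$
*The sum is over the sets $I\subset\{1,\dots,n-1\}$ with $|I|\le M$ for which $(\varphi_i)_{i\in I}$ is linearly independent. Here $P_I$ projects onto the span of these vectors, and $A_I=M-|I|+\|P_I\xi\|^2$. The weights do not depend on $g$ and satisfy $0\le\omega_I\le M^{|I|-1}n^{-|I|}$.*

*Proof.* Expand the determinant in principal minors indexed by the examples. For $|I|=k\ge1$, the term is
$$(n\Lambda_g)^{-k}\Big(\prod_{i\in I}h_i\Big)\det\big(K(x_i,x_j)\big)_{i,j\in I}\ \det(U^\top\tilde G^\top\tilde GU),$$
where the columns of $U$ are an orthonormal basis of the range of $P_I$. Terms with $k>M$ or with dependent vectors vanish. The kernel determinant is at most one by Hadamard's inequality.

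The first row of $\tilde GU$ is $U^\top\xi$. The other rows have covariance $\Omega=I_k-vv^\top$, where $v=U^\top g/\|g\|$. Apply the Cauchy–Binet formula, and separate the minors that contain the first row from those that do not:
$$\mathbb E\det(U^\top\tilde G^\top\tilde GU)=\binom{M-1}kk!\det\Omega+\binom{M-1}{k-1}(k-1)!\ \xi^\top U\operatorname{adj}(\Omega)U^\top\xi .$$
We have $\det\Omega=1-\|v\|^2$ and $\operatorname{adj}\Omega=(1-\|v\|^2)I_k+vv^\top$. So the right side equals $\frac{(M-1)!}{(M-k)!}Q_I(g)/\|g\|^2$. The empty set contributes $1$, which corresponds to $\omega_\emptyset=1/M$. □

**Lemma 3.4.** *Let $\Upsilon$ be a differentiable convex function on a Euclidean space, and let $\zeta$ be a standard Gaussian vector there. Put $\theta=\langle\zeta,-\nabla\Upsilon(\zeta)\rangle_+/\|\nabla\Upsilon(\zeta)\|$, with $0/0=0$. Then $\mathbb Ee^{\theta^2/4}\le\sqrt2$.*

*Proof.* If $\theta>s>0$ and $\|z\|\le s$, convexity gives $\Upsilon(z)\ge\Upsilon(\zeta)+(\theta-s)\|\nabla\Upsilon(\zeta)\|>\Upsilon(\zeta)$. So $\{\theta>s\}$ lies in the convex set $\{\Upsilon<\min_{\|z\|\le s}\Upsilon(z)\}$. This set misses the ball of radius $s$, and therefore lies in a half-space at distance $s$ from the origin. Thus $\theta$ is stochastically dominated by the absolute value of a standard normal variable. □

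## §4 Proof of main results

### 4.1 Convergence analysis

We write $X=O_P(B)$ if, for every $\delta>0$, we have $\mathbb P(X>cB)\le\delta$ with $c$ depending only on $\delta,R,C_0$.

**Proposition 4.1.** *Let $V$ be the square loss. Under Assumptions 2.1 and 2.2, if $n\lambda^{1+\alpha}\ge1$ and $M\ge8N_\lambda$, then*
$$\|\hat f-f_\rho\|_\rho^2=O_P\Big(\lambda^{2r}+\frac{N_\lambda}n+\frac{\lambda N_\lambda}M\Big).$$

*Proof.* We bound the three terms of (8).

*The kernel estimator.* This part is classical [6]. Let $\beta=\|\Sigma_\lambda^{-1/2}(\Sigma-\hat\Sigma)\|$. Passing to the Hilbert–Schmidt norm gives $\mathbb E\beta^2\le N_\lambda/n\le C_0\lambda$. Also $|\langle v,(\Sigma-\hat\Sigma)v\rangle|\le\frac12\langle v,\Sigma_\lambda v\rangle+\frac12\beta^2\|v\|^2$ for every $v$. Therefore
$$\Theta^{-1}\Sigma_\lambda\preceq\hat\Sigma_\lambda\preceq\Theta\Sigma_\lambda,\qquad\Theta=2+\beta^2/\lambda=O_P(1).\tag{11}$$

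By Assumption 2.1, $f_\rho=\langle u_\rho,\phi(\cdot)\rangle$ with $u_\rho=\Sigma^{r-1/2}u_0$ and $\|u_0\|\le R$. Let $\zeta=\frac1n\sum_i(y_i-f_\rho(x_i))\varphi_i$. Then $u_*-u_\rho=\hat\Sigma_\lambda^{-1}(\zeta-\lambda u_\rho)$, so
$$\|\Sigma_\lambda^{1/2}(u_*-u_\rho)\|\le\Theta\big(\|\Sigma_\lambda^{-1/2}\zeta\|+R\lambda^r\big).$$
Since $\mathbb E\|\Sigma_\lambda^{-1/2}\zeta\|^2\le N_\lambda/n$, we get $\|f_*-f_\rho\|_\rho^2=O_P(\lambda^{2r}+N_\lambda/n)$ and $\|u_*\|=O_P(1)$.

*The term $e_{w_*}$.* Let $W=P^\perp(\Sigma+\hat\Sigma)P^\perp$. The eigenvalues of $\Sigma$ below $\lambda$ sum to at most $2\lambda N_\lambda$, and the trace of $\hat\Sigma$ on the same eigenspaces has that sum as its mean. Hence $\operatorname{Tr}W=O_P(\lambda N_\lambda)$. By (11), $\|W\|=O_P(\lambda)$. For every $w$,
$$\|e_w\|_\rho^2+\|e_w\|_n^2=\|(\Gamma W^{1/2})^\top w\|^2 .$$

Condition on the sample. Then $\Gamma_1$ and $\Gamma P^\perp$ are independent, and the inverse Wishart mean is $\mathbb E(\Gamma_1^\top\Gamma_1)^{-1}=\frac M{M-k-1}I$. It follows that $\mathbb E\|w_*\|^2\le2\|u_*\|^2$ and
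$$\mathbb E\|w_*-\Gamma u_*\|^2=\frac{k+1}{M-k-1}\|u_*\|^2,\qquad\mathbb E\big[\|e_{w_*}\|_\rho^2+\|e_{w_*}\|_n^2\big]\le\frac{2\|u_*\|^2\operatorname{Tr}W}M.\tag{12}$$
In particular, $\|e_{w_*}\|_\rho^2+\|e_{w_*}\|_n^2=O_P(\lambda N_\lambda/M)$.

*The term $f_v$, where $v=\hat w-w_*$.* Since $b-\hat\Sigma u_*=\lambda u_*$, the normal equations give
$$\frac1n\sum_if_v(x_i)\phi_M(x_i)+\tilde\lambda v=\lambda\Gamma u_*-\tilde\lambda w_*-\frac1n\sum_ie_{w_*}(x_i)\phi_M(x_i).$$
Take the inner product with $v$ and apply the Cauchy–Schwarz inequality. This yields
$$\|f_v\|_n^2+\tilde\lambda\|v\|^2\le\tilde\lambda^{-1}\|\lambda\Gamma u_*-\tilde\lambda w_*\|^2+\|e_{w_*}\|_n^2=O_P(\lambda N_\lambda/M).$$
Here we used (12), $\lambda/\tilde\lambda=O_P(1)$ and $\mathbb E(\tilde\lambda-\lambda)^2=2\lambda^2/M$.

It remains to pass to the population norm. Given the sample, Gordon's bound [10, Proposition 10.1] yields $\mathbb E\|\Gamma W^{1/2}\|\le\|W\|^{1/2}+(\operatorname{Tr}W/M)^{1/2}$ and $\mathbb E\|\Gamma_1\|\le2$. Thus $\|\Gamma W^{1/2}\|=O_P(\sqrt\lambda)$. By (7) and (11),
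$$\|f_v\|_\rho\le\Theta^{1/2}\big(\|f_v\|_n+\|e_v\|_n+\sqrt\lambda\|\Gamma_1\|\|v\|\big)+\|e_v\|_\rho\le O_P(1)\big(\|f_v\|_n+\sqrt\lambda\|v\|\big).$$
Hence $\|f_v\|_\rho^2=O_P(\lambda N_\lambda/M)$. □

**Proof of Theorem 1.** The choice of $\lambda$ gives $M\le9C_0\lambda^2\lambda^{-(2r+1+\alpha)}\le(n\lambda\tau\epsilon)^2/(C_*\ell)$, so (4) holds. Proposition 4.1 applies, and each of its three terms is at most a constant times $\lambda^{2r}$. This proves (5) for $\hat f$.

If $f_\rho=0$, the threshold can only reduce the error. Let $\|f_\rho\|_\rho\ge4\tau$. By (6), $\|\hat f\|_\rho\le2\|\hat w\|$ except with probability $e^{-M/11}\le\delta_p$. Outside that event, $\|\hat w\|<\tau$ implies $\|\hat f\|_\rho\le\frac12\|f_\rho\|_\rho$. In that case $\|\hat f_{priv}-f_\rho\|_\rho=\|f_\rho\|_\rho\le2\|\hat f-f_\rho\|_\rho$. □

### 4.2 Privacy analysis

Assume (4), and put $\mu=\sqrt M/(n\lambda\tau)$. We shall use
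$$\mu\sqrt\ell\le\epsilon/\sqrt{C_*},\qquad n\ge n\lambda\tau\epsilon\ge C_*\ell,\qquad M\le n^2,\qquad1\le\log n\le\ell.\tag{13}$$
Let $\mathcal S'$ be obtained from $\mathcal S$ by replacing $(x_n,y_n)$ with $(x_n',y_n')$. Let $\Pi$ be the projection onto the span of $\phi(x_n)$ and $\phi(x_n')$.

**Proposition 4.2.** *For every Borel set $O\subset\{(t,\xi):t\sqrt M\ge\tau/2\}$,*
$$\mathbb P_{\mathcal S}\big((t,\xi)\in O\big)\le e^{\epsilon/2}\,\mathbb P_{\mathcal S'}\big((t,\xi)\in O\big)+\delta_p/4.$$

We compare the two densities term by term, using Lemma 3.3. The main point is to bound the slope of each term in $g$. Where the slope is large, a small linear tilt of the risk makes the term much larger. The tilted problem also has a density, so such points carry little mass.

*Proof.* Let $g,H$ and $g',H'$ be the negative gradients and Hessians of $\mathcal R_{\mathcal S}$ and $\mathcal R_{\mathcal S'}$ at $t\xi$. Let $H_0$ be the part of both Hessians that comes from the first $n-1$ examples. Write $\sigma=\lambda t$. All integrals are with respect to $t^{-1}dt\,\gamma(d\xi)$.

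*Step 1: a good set.* Let $\mathcal G$ be the set of $(t,\xi)$ such that
$$\frac\tau2\le t\sqrt M\le\frac2{\sqrt\lambda},\qquad\langle\xi,g\rangle\ge\frac{M\sigma}2,\qquad\kappa_g^2\le2M,\qquad\|\Pi\xi\|^2\le4M.$$
At the minimizer for $\mathcal S$ we have $\langle\xi,g\rangle=Z\sigma$ and $\|\Pi\xi\|\le\|G\Pi\|_F$. By (3) we also have $\tilde\lambda\|\hat w\|^2\le2$. So (6) and Lemma 3.1 give
$$\mathbb P_{\mathcal S}\big((t,\xi)\in O\setminus\mathcal G\big)\le3e^{-M/11}.\tag{14}$$
The ratio of the endpoints of the range of $t$ in $\mathcal G$ is $4/(\tau\sqrt\lambda)\le n$.

From now on let $(t,\xi)\in\mathcal G$. Lemma 3.2 gives
$$F(g,H)\le\Big(1+\frac{14}{n\lambda}\Big)F(g,H_0)\le e^{\epsilon/4}F(g,H_0),\qquad F(g',H_0)\le F(g',H').\tag{15}$$
The vector $g'-g$ lies in the range of $\Pi$. Since $|V'(s,y)|\le1+|s|$,
$$\|g'-g\|\le\frac2n\big(1+2t\sqrt M\big)\le8\mu\sigma.\tag{16}$$

*Step 2: expansion.* Keep $t,\xi,H_0$ fixed, and regard $F(\cdot,H_0)$ as a function of its first argument. By Lemma 3.3 and (9), $F(z,H_0)=\sum_IF^I(z)$, where
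$$F^I(z)=c_M\omega_I\Lambda_z^{1-|I|}q(\Lambda_z)\kappa_z^{M-1}\frac{Q_I(z)}{\|z\|^2}=\omega_I'\,e^{\mathcal L_I(z)}Q_I(z),$$
$$\mathcal L_I(z)=\Big(\frac{3M}2-1-|I|\Big)\log\langle\xi,z\rangle-\frac{\langle\xi,z\rangle}{2\sigma}-(M+1)\log\|z\|.$$
The factor $\omega_I'\ge0$ does not depend on $z$, and $F^I(z)=0$ if $\langle\xi,z\rangle\le0$.

Let $v$ lie in the range of $\Pi$, with $\|v\|=s\sigma$ and $s\le\sqrt M/8$. On $\mathcal G$ we have $\|g\|=\langle\xi,g\rangle/\kappa_g\ge\sqrt M\sigma/4$. Hence both $|\langle\xi,v\rangle|/\langle\xi,g\rangle$ and $\|v\|/\|g\|$ are at most $4s/\sqrt M\le1/2$. Now $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, and the Hessian of $\log\|z\|$ has norm $\|z\|^{-2}$. With $\beta_I=\Pi\nabla\mathcal L_I(g)$ we obtain
$$|\mathcal L_I(g+v)-\mathcal L_I(g)-\langle\beta_I,v\rangle|\le100s^2.\tag{17}$$

Put $\theta_I=\langle\xi,P_I^\perp g\rangle_+/\|P_I^\perp g\|$, with $0/0=0$, and $X_I=\|P_I\xi\|^2+\theta_I^2$. Then $\langle\xi,g\rangle\le|\langle P_I\xi,g\rangle|+\theta_I\|P_I^\perp g\|$. We ignore the null set on which some $A_I$ vanishes. The Cauchy–Schwarz inequality gives
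$$\kappa_g^2\le X_I,\qquad Q_I(g)\ge\frac{A_I\langle\xi,g\rangle^2}{M+X_I},\qquad Q_I(z)\le A_I\|z\|^2\ \text{ for all }z.\tag{18}$$

At each point of $\mathcal G$, every index set $I$ falls under at least one of the next three steps. Let $C_1=3206$.

*Step 3: terms with $\sigma\|\beta_I\|\le C_1\sqrt\ell$ and $X_I\le56M\ell$.* By (16) and (17),
$$\mathcal L_I(g)-\mathcal L_I(g')\le8C_1\mu\sqrt\ell+6400\mu^2 .$$
By (16) and (18), $Q_I(g'-g)/Q_I(g)\le57\cdot256\,\mu^2\ell/M$. Since $\sqrt{Q_I}$ is a seminorm, $\sqrt{Q_I(g')}\ge(1-121\mu)\sqrt{Q_I(g)}$. In view of (13), for $C_*$ large enough,
$$F^I(g)\le e^{\epsilon/4}F^I(g').$$

*Step 4: terms with $\sigma\|\beta_I\|>C_1\sqrt\ell$.* Fix an orthonormal basis of the range of $\Pi$; it has at most two elements. Some signed basis vector $e$ satisfies $\langle\beta_I,e\rangle\ge\|\beta_I\|/2$. Choose an integer $j$ with $\sigma\sqrt\ell\le2^j<2\sigma\sqrt\ell$, and put $v_1=2^je$ and $v_2=2v_1$. By (17), for $i=1,2$,
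$$\mathcal L_I(g+v_i)-\mathcal L_I(g)\ge\tfrac12C_1\ell-1600\ell=3\ell .$$
Since $g=2(g+v_1)-(g+v_2)$, we also have $Q_I(g)\le9\max_iQ_I(g+v_i)$.

As $(t,\xi)$ ranges over $\mathcal G$, the vectors $v_i$ stay in a fixed set $\mathcal V$ with at most $4(\log_2n+3)\le4n$ elements. So the terms of this step sum to at most
$$9\delta_p^3\sum_{v\in\mathcal V}F(g+v,H_0)\le9\delta_p^3\sum_{v\in\mathcal V}F(g+v,H).$$
For fixed $v$, the function $F(g+v,H)$ is the density that Proposition 3.1 assigns to the convex function $\mathcal R_{\mathcal S}(u)-\langle v,u\rangle$. The total integral of these terms is therefore at most $36n\delta_p^3\le36\delta_p/n$.

*Step 5: terms with $X_I>56M\ell$.* Since $\Lambda_g\ge\lambda M/2$ and $n\lambda\ge2$, we have $\omega_I\Lambda_g^{-|I|}\le1/M$. Also $A_I\le2X_I$. By (9), (13) and (18),
$$F^I(g)\le\frac6{\sqrt M}X_I^{(M+1)/2}\le X_I^M\le(8M)^Me^{X_I/8}\le e^{3M\ell}e^{-7M\ell}e^{X_I/4}.$$
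For fixed $t$ and $P_I\xi$, apply Lemma 3.4 to $\zeta\mapsto\mathcal R_{\mathcal S}(tP_I\xi+t\zeta)$ on the range of $P_I^\perp$. Integrating over $P_I\xi$ then gives
$$\int e^{X_I/4}d\gamma\le2^{(|I|+1)/2}\le e^{M\ell}.$$
There are at most $n^M\le e^{M\ell}$ sets $I$, and the range of $t$ has $t^{-1}dt$-measure at most $\log n\le e^{M\ell}$. The total integral of these terms is at most $e^{-M\ell}$.

Combining (14), (15) and Steps 3–5, we get
$$\mathbb P_{\mathcal S}\big((t,\xi)\in O\big)\le e^{\epsilon/2}\,\mathbb P_{\mathcal S'}\big((t,\xi)\in O\big)+e^{\epsilon/4}\Big(\frac{36\delta_p}n+e^{-M\ell}\Big)+3e^{-M/11}.$$
The additive term is at most $\delta_p/4$ when $C_*$ is large. □

**Proof of Theorem 2.** By Proposition 4.2 and the reduction in Subsection 3.2, for every event $O$ of the output space,
$$\mathbb P_{\mathcal S}(\hat u\in O,\ \|\hat w\|\ge\tau)\le e^{\epsilon/2}\,\mathbb P_{\mathcal S'}(\hat u\in O,\ \|\hat w\|\ge\tau)+\delta_p/4.\tag{19}$$
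It remains to compare the probabilities of returning zero.

Let $\hat w,\hat w'$ be the minimizers for $\mathcal S,\mathcal S'$ with the same $G$ and $Z$. Except with probability $2e^{-M/11}\le\delta_p/4$, we have $\tilde\lambda\ge\lambda/2$ and $\|\Gamma\Pi\|_F\le2$. If in addition $\|\hat w\|\le1$, the gradient of the objective for $\mathcal S'$ at $\hat w$ has norm at most $12/n$. Strong convexity then gives
$$\|\hat w-\hat w'\|\le\Delta:=\frac{24}{n\lambda}.$$

By (13), the interval $[\tau/2,\tau)$ contains at least $2/\epsilon$ disjoint intervals $[s,s+\Delta)$. For one of them,
$$\mathbb P(s\le\|\hat w'\|<s+\Delta)\le\frac\epsilon2\,\mathbb P(\|\hat w'\|<\tau).$$
We use the coupling below $s$ and Proposition 4.2 above $s$:
$$\begin{aligned}\mathbb P(\|\hat w\|<\tau)&\le\mathbb P(\|\hat w'\|<s+\Delta)+e^{\epsilon/2}\,\mathbb P(s\le\|\hat w'\|<\tau)+\delta_p/2\\&\le\big(e^{\epsilon/2}+\epsilon/2\big)\,\mathbb P(\|\hat w'\|<\tau)+\delta_p/2 .\end{aligned}$$
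Note that $e^{\epsilon/2}+\epsilon/2\le e^\epsilon$. Adding this bound to (19) when $0\in O$ proves the theorem. □

**Proof of Theorem 3.** We show that the iterate is an exact minimizer for slightly different features. The reduction of Subsection 3.2 applies to the iterate as well, so we take $\mathcal F=\mathbb R^d$ with $d\le n$.

Call a quantity *moderate* if it is at most $n^c$, and *small* if it is at most $n^ce^{-\lambda T/16}$, for an absolute constant $c$. By (13), $M$, $1/\lambda$ and $1/\tau$ are moderate. If $T\ge C\ell/\lambda$ with $C$ large, every small quantity below is less than any prescribed fixed power of $\delta_p$.

Let $z=(\Gamma,\tilde\lambda)$, and let $\mathcal D$ be the convex set on which
$$\|\Gamma\|_F^2\le2n,\qquad\|\Gamma\hat\Sigma^{1/2}\|_F^2\le2,\qquad\lambda/2\le\tilde\lambda\le2\lambda.$$
By (6), $\mathbb P(z\notin\mathcal D)\le4e^{-M/11}$. On $\mathcal D$, the matrix $B=\Gamma\hat\Sigma\Gamma^\top+\tilde\lambda I$ has its spectrum in $[\lambda/2,4]$. The $T$-th iterate $w$ has residual
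$$v=Bw-\Gamma b=-(I-B/4)^T\,\Gamma b .$$
So $v$ has small norm and small Lipschitz constant on $\mathcal D$. The vectors $w=B^{-1}(\Gamma b+v)$ and $g=b-\hat\Sigma\Gamma^\top w$ have moderate norms and Lipschitz constants, and $\Gamma g=\tilde\lambda w-v$.

On $\mathcal D'=\mathcal D\cap\{\|w\|\ge\tau/2\}$, the last identity shows that $1/\|g\|$ is moderate. Define there
$$\Phi(z)=(\Gamma',\lambda')=\Big(\Gamma+\frac{P_w^\perp v\,g^\top}{\|g\|^2},\ \ \tilde\lambda-\frac{\langle v,w\rangle}{\|w\|^2}\Big),$$
where $P_w$ projects onto $w$. Then $\Gamma'^\top w=\Gamma^\top w$ and $\Gamma'g=\lambda'w$. Thus $w$ is the exact minimizer at $\Phi(z)$, and it defines the same predictor.

The map $\Phi-\mathrm{id}$ has small norm and small Lipschitz constant on $\mathcal D'$. Extend it to the whole space with the same bounds, using Kirszbraun's theorem followed by projection onto a ball. On $\mathcal D\setminus\mathcal D'$, the exact minimizer at $\Phi(z)$ is within a small distance of $w$, so both are thresholded to zero. On all of $\mathcal D$, then, gradient descent at $z$ and Algorithm 1 at $\Phi(z)$ either both return zero, or produce the same $\|w\|$ and the same predictor.

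Finally, $\Phi$ is a bi-Lipschitz bijection of a space of moderate dimension, so its Jacobian determinant differs from one by a small amount. The log-density of $z$ has a moderate gradient near $\mathcal D$. Changing variables gives
$$\mathbb P(z\in\mathcal D,\ \Phi(z)\in O)\le(1+\delta_p/2)\,\mathbb P(z\in O)$$
for every Borel set $O$. Hence the laws of $\Phi(z)$ and $z$ are within $\delta_p$ in total variation. The privacy statement follows from Theorem 2, since $2+e^\epsilon\le5$. □

### 4.3 Sharpness

**Proof of Theorem 4(i).** By the Gram–Schmidt process, there is an orthonormal sequence $(e_k)$ of finite linear combinations of the vectors $\phi(x)$. Each number $\langle\hat w,\Gamma e_k\rangle$ is the same linear combination of values of $\hat f$. The vectors $Ge_k$ are independent and standard Gaussian, so their empirical covariance converges to $I_M$ almost surely. Hence
$$\|\hat w\|^2=\lim_{m\to\infty}\frac Mm\sum_{k\le m}\langle\hat w,\Gamma e_k\rangle^2$$
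is a function of $\hat f$. The inner product of the normal equations with $\hat w$ is
$$n\lambda\|\hat w\|^2=\sum_{i=1}^n\hat f(x_i)\big(y_i-\hat f(x_i)\big).$$
This identity determines $y_n$ whenever $\hat f(x_n)\ne0$.

By Proposition 3.1 and Fubini's theorem, the event $\{\hat w\ne0,\ \hat f(x_n)=0\}$ is null for almost every value of $\Lambda$. This event is invariant under $(G,\Lambda)\mapsto(cG,c^2\Lambda)$ for $c>0$. On the span of the training features, the laws of $G$ and $cG$ are equivalent. So the event is null for every $\Lambda>0$. □

**Proof of Theorem 4(ii).** Let $\mathcal S_\pm$ consist of $n-1$ copies of $(x,1)$ and the example $(x',\pm1)$. Put $p=\phi_M(x)$ and $p'=\phi_M(x')$, and write
$$p'=\frac{\zeta\,p}{\sqrt M\|p\|}+p'',\qquad p''\perp p.$$
The variable $\zeta$ is standard normal and independent of $(p,p'',Z)$.

Let $B=\tilde\lambda I+\frac{n-1}npp^\top$, $\ w_0=\frac{n-1}nB^{-1}p$ and $h=\frac1n\langle p',B^{-1}p'\rangle$. By the Sherman–Morrison formula, on $\mathcal S_\pm$,
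$$\hat f(x')=\frac{\|w_0\|\zeta/\sqrt M\pm h}{1+h}.$$

Let $\mathcal B$ be the event that $\|p\|^2$, $\|p''\|^2$ and $\tilde\lambda/\lambda$ all lie in $[1/2,3/2]$. For large $C$, both $\mathcal B^c$ and $\{\zeta^2>M/2\}$ have probability at most $\delta_p$. On $\mathcal B$ we have $1/2\le\|w_0\|\le2$ and $h\ge1/(3n\lambda)$. If also $\zeta^2\le M/2$, the objective at $p/\|p\|^2$ is at most $\frac9{2n}+\frac{3\lambda}2$. This forces $\hat f(x)\ge1/2$, so $\|\hat w\|\ge1/3$ and the threshold is inactive.

Consider the event $O=\{\hat f_{priv}(x')\ge\frac14\sqrt{\ell/M}\}$. Put
$$a=\frac{\sqrt\ell}{4\|w_0\|},\qquad s=\min\Big\{\frac{\sqrt M}{12n\lambda},\frac{\sqrt\ell}8\Big\},\qquad\pi=\mathbb P(\mathcal B,\ \zeta\ge a).$$
On $\mathcal B$ we have $\sqrt\ell/8\le a\le\sqrt\ell/2$. Hence $\pi\ge\sqrt{\delta_p}$ for large $C$.

Under $\mathcal S_-$, the event $O$ requires $\zeta\ge a$. Under $\mathcal S_+$, it occurs on $\mathcal B$ whenever $\zeta\ge a-s$ and $\zeta^2\le M/2$. For fixed $0\le s\le a$, we have $\mathbb P(\zeta\ge a-s)\ge e^{as/2}\,\mathbb P(\zeta\ge a)$. Privacy therefore implies
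$$e^{s\sqrt\ell/16}\pi-\delta_p\le e^\epsilon(\pi+\delta_p)+\delta_p .$$
So $e^{s\sqrt\ell/16}\le e^\epsilon+5\sqrt{\delta_p}\le1+7\epsilon$, which gives $s\sqrt\ell\le112\epsilon$. Since $\epsilon\le1/C$, this rules out $s=\sqrt\ell/8$. Hence $\sqrt{M\ell}\le1344\,n\lambda\epsilon$. □

**Proof of Theorem 4(iii).** Put
$$p=\max\big\{(8n)^{-\frac1{2r+\alpha}},(6n\epsilon)^{-\frac2{2r+1+\alpha}}\big\},\qquad m=\lfloor p^{-\alpha}/2\rfloor,\qquad\beta=p^{r-\frac12+\frac\alpha2}.$$
For large $n\epsilon$ we have $m\ge p^{-\alpha}/4$, $\ \beta\le1/2$ and $\delta_p\le\epsilon$.

Let $K(x,x')=\mathbf 1_{x=x'}$ on $\mathcal X=\{0,\dots,m\}$. Give mass $p$ to each $j\ge1$ and the remaining mass, at least $1/2$, to $0$. Let $y\in\{\pm1\}$, with $f_\rho(0)=1/2$ and $f_\rho(j)=\pm\beta$ for independent uniform signs. The operator $L$ multiplies by the masses. So $\|L^{-r}f_\rho\|_\rho^2\le mp^{1-2r}\beta^2+\frac12\le1$ and $\|f_\rho\|_\rho\ge1/3$. Assumption 2.2 holds with $C_0=2$, because $1+mp^\alpha\le2$.

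Flipping one sign changes the law of the output by at most $1/2$ in total variation. To see this, consider the two cases of the maximum defining $p$.

- If $p$ equals the first entry, the two samples have Kullback–Leibler divergence at most $4np\beta^2=1/2$, and Pinsker's inequality applies.
- If $p$ equals the second entry, the samples can be coupled to differ in $np\beta=1/(6\epsilon)$ examples on average. Each changed example costs at most $e^\epsilon-1+\delta_p\le3\epsilon$.

Thus the output has the wrong sign at a fraction of at least $1/4$ of the points $j\ge1$ on average. With probability at least $1/7$ this fraction is at least $1/8$. The excess risk is then at least $mp\beta^2/8\ge p^{2r}/32$. The same holds for some fixed choice of the signs. □
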